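# A Complexity Dichotomy for Exact Inference in the Partially Observed $M_t/G/\infty$ Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

Individuals join a population according to a Poisson process, remain for independent lifespans with law $G$, and are counted, possibly imperfectly, at finitely many survey times. The likelihood of the counts is computable in polynomial time when $G$ is exponential, and is usually treated as intractable otherwise. We classify its worst-case complexity for every fixed $G$. The input is a piecewise constant arrival intensity, arbitrary survey times, and the counts and required precision in unary. If $G$ is matrix-exponential with efficiently computable parameters, the likelihood is computable in polynomial time. For every law that is not matrix-exponential, a polynomial-time algorithm would refute the exponential time hypothesis, and polynomial-size arithmetic circuits would imply VP = VNP. For a matrix-exponential law of degree $r$ with algebraic parameters, and exact counts below $Y$, the cost is at most $Y^{r+1}$ times a fixed polynomial in the input length. Under the strong exponential time hypothesis, the exponent of $Y$ is optimal up to an additive constant that depends only on the degree of that polynomial. The running-time lower bounds hold for intensities arbitrarily close to constant and, when detection is imperfect, for constant intensities.

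## 1. Introduction

Repeated counts of unmarked animals show how many are present on each survey day, but not when any of them arrived or left. The standard model for such data is the $M_t/G/\infty$ queue, with Poisson arrivals and independent lifespans drawn from a law $G$. Counts on different days share individuals, so their joint likelihood is a sum over all the ways of pairing arrivals with departures.

Zonneveld (1991) avoided this sum by treating the counts as independent. Winner, Bernstein and Sheldon (2015) kept the correct model for arbitrary $G$, described its likelihood as intractable, and developed a Gibbs sampler. A year later, Winner and Sheldon (2016) found that the likelihood is computable exactly in polynomial time when lifespans are exponential. This raises the question of how far exact inference extends. An exponential lifespan means that mortality does not depend on age, and an ecologist would often prefer a gamma, Weibull or Gompertz law.

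This paper answers the question for every $G$, under standard complexity hypotheses. The answer depends on one number, the degree $r(G)$ of the Laplace transform of $G$ as a rational function. We put $r(G)=\infty$ if the transform is not rational. The laws of finite degree are the *matrix-exponential* laws of queueing theory. They include the phase-type laws, in which an individual passes through finitely many memoryless stages.

1. **Finite degree is sufficient.** If $r=r(G)<\infty$, the likelihood is computed with $O(D^{r+1}L)$ arithmetic operations. Here $L$ is the instance size, and $D$ is one more than the largest count, or the total count if detection is imperfect (Theorem 1).
2. **Finite degree is necessary.** If $r(G)=\infty$, there are no polynomial-size arithmetic circuits unless VP = VNP (Theorem 2). There is no polynomial-time algorithm unless the exponential time hypothesis (ETH) fails (Theorem 3). No smoothness or computability is assumed of $G$.
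3. **The degree determines the exponent.** For each law of finite degree $r\ge5$, an algorithm running in time $O(Y^\kappa L^d)$ on counts below $Y$ must have $\kappa\ge r-O(d)$, unless the strong exponential time hypothesis (SETH) fails (Theorem 3).

For example, under ETH a gamma law with rational parameters admits a polynomial-time likelihood algorithm if and only if its shape is an integer.

The lower bounds rest on one structural fact: every law of large enough degree can act as a *relay*. For a suitable survey schedule there is a signed pattern of arrivals whose departures cancel in all earlier survey windows, but not in a prescribed later one. We use relays to build a machine with about $r(G)$ counters inside the likelihood. The signs are then removed by interpolation.

The lower bounds concern the worst case over counts and survey times, and algorithms whose cost is polynomial in the number of correct digits. They do not rule out Monte Carlo approximation.

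## 2. Related Work

The latent variables that we use are those of Winner et al. (2015); see also Eick et al. (1993). Winner and Sheldon (2016) introduced a forward algorithm on generating functions that covers $r=1$. Winner et al. (2017) and Zaiser et al. (2023) extended the method to other count models with Markov structure. Theorem 1 is a multivariate version of their idea, and it parallels the algorithm of Barvinok (1996) for permanents of fixed rank. Our main contribution is the converse. Bladt and Nielsen (2017) give background on matrix-exponential laws.

The closest hardness result that we know is due to Liu and Meng (2026). They show that counting perfect matchings in monotone graphs is #P-complete, a question left open by Dyer et al. (2017). With uniform lifespans and *continuous* observation, the likelihood is proportional to such a count. That gives hardness for one law under a different observation scheme. We know of no earlier classification of lifespan laws, and no earlier lower bound in terms of the degree.

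Randomized approximation behaves differently. Permanents (Jerrum et al., 2004) and integer flows with log-concave weights (Chen and Liu, 2026) can be approximated to relative error $\varepsilon$ in time polynomial in $1/\varepsilon$. The likelihood of exact counts is a flow sum of this kind.

We borrow several techniques. Reduction by interpolation goes back to Valiant (1979b). Splitting the variables of a formula into blocks and sweeping over the blocks once per clause follows Pătraşcu and Williams (2010) and Lokshtanov et al. (2011). The proof of Lemma 2 uses a local form of the classical description of finite-dimensional translation-invariant spaces (Anselone and Korevaar, 1964). Lemma 5 is an effective variant of the theorem of Hobby and Rice (1965).

## 3. Generative Model

Surveys take place at times $0\le t_1\le\dots\le t_T$. Equal times represent replicate counts. The population starts empty, and births form a Poisson process with intensity $\lambda$ on $[0,t_T]$. Lifespans are independent with law $G$ on $(0,\infty)$. We write $\bar G(z)=\Pr(Z>z)$ for a lifespan $Z$. An individual born at $x$ is present at $t$ if $x\le t<x+Z$. Each survey detects each present individual independently with probability $\alpha\in(0,1]$, giving counts $\mathbf y=(y_1,\dots,y_T)$. Put $|\mathbf y|=\sum_k y_k$ and $Y=1+\max_k y_k$.

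Let $I_i=(t_i,t_{i+1}]$, with $t_0=-\infty$ and $t_{T+1}=\infty$. The numbers $q(i,j)$ of individuals born in $I_i$ and dying in $I_j$ are independent Poisson variables with means
$$\mu(i,j)=\int_{I_i}\lambda(x)\Pr(x+Z\in I_j)\,dx .$$
The number present at survey $k$ is $n_k=\sum_{i<k\le j}q(i,j)$. With $\tilde s_k=1-\alpha+\alpha s_k$, the generating function of the counts is
$$\mathbb E\prod_k s_k^{y_k}=\exp\sum_{i<j}\mu(i,j)\Big(\prod_{i<k\le j}\tilde s_k-1\Big).$$
Hence the likelihood is $p(\mathbf y)=p(\mathbf 0)\,\Phi$, where
$$\Phi=[\mathbf s^{\mathbf y}]\exp\sum_{i<j}\mu(i,j)\Big(\prod_{i<k\le j}\tilde s_k-(1-\alpha)^{j-i}\Big).\tag{1}$$
Square brackets denote coefficient extraction. When $\alpha=1$, $\Phi$ equals
$$F_{\mathbf y}(\mu)=\sum_{\mathbf q:\ \mathbf n=\mathbf y}\ \prod_{i<j}\frac{\mu(i,j)^{q(i,j)}}{q(i,j)!}.\tag{2}$$
Both are polynomials in $\mu$ of degree at most $|\mathbf y|$, so both make sense for signed $\lambda$.

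**Degree.** Let $r(G)$ be the least $r$ such that $\bar G(z)=\mathbf a\,e^{zQ}\mathbf c$ for all $z>0$, with a real $r\times r$ matrix $Q$, row vector $\mathbf a$ and column vector $\mathbf c$. If there is no such $r$, let $r(G)=\infty$. The degree is finite exactly when $\bar G$ is an *exponential polynomial* $\sum_\nu P_\nu(z)e^{\nu z}$, with distinct complex $\nu$ and nonzero polynomials $P_\nu$. In that case $r(G)=\sum_\nu(1+\deg P_\nu)$, and every $\nu$ has negative real part because $\bar G(z)\to0$.

**Computational problems.** We fix $G$ and $\alpha$, and take $\lambda$ to be a step function.

- In the *arithmetic model*, the breakpoints of $\lambda$, the survey times and the counts determine a *likelihood polynomial* $\Phi$ in the heights of $\lambda$. Its size $L$ is the number of heights plus $T+|\mathbf y|$. Circuits may use arbitrary real constants.
- In the *bit model*, $\alpha$ is rational. The input consists of rational breakpoints, heights and survey times in binary, together with the counts and a precision $b$ in unary. The output must be within $2^{-b}$ of $p(\mathbf y)$, and $L$ is the input length.

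Throughout, $c_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ may depend on $G$ and $\alpha$.

We use three standard hypotheses. VP $\ne$ VNP over $\mathbb R$ is equivalent to the permanent having no polynomial-size circuits (Valiant, 1979a). For CNF formulas with $n$ variables and $m$ clauses, ETH implies that for some $\delta>0$ satisfiability cannot be decided in time $2^{\delta n}\mathrm{poly}(m)$. SETH implies this for every $\delta<1$ (Impagliazzo and Paturi, 2001).

## 4. Inference

### 4.1. Matrix-Exponential Lifespans

**Theorem 1.** *Let $r=r(G)<\infty$. Put $D=Y$ if $\alpha=1$, and $D=1+|\mathbf y|$ otherwise. Then $\Phi$ has circuits of size $O(D^{r+1}L)$. In the bit model, the likelihood is computable in polynomial time if the entries of $\mathbf a,Q,\mathbf c$ are polynomial-time computable reals. If they are algebraic, the time is $O(D^{r+1}L^{c_0})$.*

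*Proof.* For an individual born at $x\in I_{k-1}$, telescoping gives
$$\mathbb E\prod_{l:\ \text{present at }t_l}\tilde s_l-1=\sum_{l\ge k}\bar G(t_l-x)\,\tilde s_k\cdots\tilde s_{l-1}(\tilde s_l-1).$$
Put $E_k=e^{(t_{k+1}-t_k)Q}$ for $1\le k<T$, $E_0=I$, and $\mathbf g_k=\int_{I_{k-1}}\lambda(x)\,\mathbf a\,e^{(t_k-x)Q}dx$. Define $\xi_T=\mathbf c$ and $\xi_{k-1}=\mathbf c+E_{k-1}(\tilde s_k\xi_k-\mathbf c)$. Backward induction gives
$$\tilde s_k\xi_k-\mathbf c=\sum_{l\ge k}\tilde s_k\cdots\tilde s_{l-1}(\tilde s_l-1)\,e^{(t_l-t_k)Q}\mathbf c .$$
So the generating function of the counts is $\exp\sum_k\mathbf g_k(\tilde s_k\xi_k-\mathbf c)$.

Since $\xi_k$ depends only on $s_{k+1},\dots,s_T$, we can extract coefficients in the order $s_1,s_2,\dots$. Starting from $A_0=1$, define functions of $\xi\in\mathbb R^r$ by
$$A_k^-(\xi)=e^{\mathbf g_k(\xi-\mathbf c)}A_{k-1}\big(\mathbf c+E_{k-1}(\xi-\mathbf c)\big),\qquad A_k(\xi)=[s^{y_k}]\,A_k^-\big((1-\alpha+\alpha s)\xi\big).$$
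Then $p(\mathbf y)=A_T(\mathbf c)$.

Each of these functions is a polynomial times the exponential of an affine function. The first step clearly preserves this form. For the second, let $A_k^-=f(\xi)e^{\gamma\xi+\delta}$, where $f$ has homogeneous parts $f_j$. Then
$$A_k(\xi)=e^{(1-\alpha)\gamma\xi+\delta}\sum_{i\le y_k}\frac{(\alpha\gamma\xi)^{y_k-i}}{(y_k-i)!}\sum_{j\ge i}\binom ji\alpha^i(1-\alpha)^{j-i}f_j(\xi).$$
The degree rises by at most $y_k$. If $\alpha=1$, the new polynomial is homogeneous of degree $y_k$. Thus all degrees stay below $D$. The exponential factor does not depend on $\mathbf y$, so its final value is $p(\mathbf 0)$, and the final value of the polynomial is $\Phi$.

An affine substitution factors into $O(r^2)$ elementary substitutions, each costing $O(D^{r+1})$ operations. The last display costs $O(D^{r+1})$ operations by Horner's rule. This proves the circuit bound.

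In the bit model, round $E_k,\mathbf g_k,\mathbf c$ to $\mathrm{poly}(L)$ bits and run the polynomial recursion in rational arithmetic. The output is a polynomial in these entries, of degree $\mathrm{poly}(L)$, whose coefficients have absolute sum $2^{\mathrm{poly}(L)}$. So the rounding error is negligible, and all intermediate numbers have $\mathrm{poly}(L)$ bits. Finally, evaluate the one exponential $p(\mathbf 0)$. For algebraic parameters, all these polynomial bounds have absolute degree. ∎

### 4.2. Lower Bounds

Our main results show that Theorem 1 covers every tractable law, and that its exponent is nearly optimal.

**Theorem 2.** *Let $r(G)=\infty$ and $\alpha\in(0,1]$. The $n\times n$ permanent is a linear combination of $\mathrm{poly}(n)$ likelihood polynomials of size $\mathrm{poly}(n)$, evaluated at affine functions of the matrix entries. Hence likelihood polynomials do not have polynomial-size circuits unless VP = VNP over $\mathbb R$.*

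**Theorem 3.** *Let $G$ be any lifespan law and let $\alpha\in(0,1]$ be rational. Suppose an algorithm computes the likelihood in time $O(Y^\kappa L^d)$, with $\kappa\ge0$ and $d\ge1$, on one of the following classes of instances:*

*(a) those with $|\lambda-1|\le\varepsilon$ throughout $[0,t_T]$, for some fixed $\varepsilon>0$;*

*(b) if $\alpha<1$, those in which $\lambda$ is constant on $[0,t_T]$, its value being part of the input.*

*Then for each fixed integer $1\le\ell\le r(G)-4$, satisfiability of CNF formulas with $n$ variables and $m$ clauses can be decided in time*
$$O\big(2^{(\kappa+c_0d)n/\ell}\,m^{c_0d}\big).$$
*In particular, if $r(G)=\infty$ then ETH fails. If $5\le r(G)<\infty$ and SETH holds, then $\kappa\ge r(G)-4-c_0d$.*

The proofs use four lemmas. The first shows that simple flow networks can compute. The next two embed these networks in the queue, and the fourth removes detection noise.

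### 4.3. Computing with Flows

A *$w$-network* has vertices $1,\dots,K$ and integer supplies $\sigma_v$. The partial sums $\sigma_1+\dots+\sigma_v$ must be nonnegative, and the total must be zero. The largest partial sum is the *load*. For $e\in\{0,1\}$ there is an arc $v\to v+w+e$ with real weight $x_v^e$. If $v+w+e>K$, the arc is absent and we put $x_v^e=0$.

A *flow* assigns a nonnegative integer $q$ to each arc, so that outflow minus inflow at $v$ is $\sigma_v$. The *value* of the network is
$$W=\sum_{\text{flows}}\ \prod_{\text{arcs}}\frac{x^{q}}{q!}.$$

Given numbers $X_{ij}(a)$ for $i\in[\ell]$, $j\in[m]$ and $a\in[N]$, define
$$S(X)=\sum_{a_1,\dots,a_\ell\in[N]}\ \prod_{j=1}^m\ \sum_{i=1}^\ell X_{ij}(a_i).$$

**Lemma 1.** *There is an $(\ell+3)$-network with value $S(X)$, with $O(\ell^4mN)$ vertices, and with load at most $3\ell N+2$. Its supplies do not depend on $X$, and it has at least one flow. Its weights are affine functions of $X$ with rational coefficients. It can be constructed in time polynomial in $\ell,m,N$.*

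*Proof.* Put $w=\ell+3$ and $M=3\ell N+1$.

*Layers.* Group the vertices into layers of $w$ consecutive vertices. The $i$th vertices of the layers form *line* $i$. If the next layer follows immediately, the two arcs from line $i$ lead to lines $i$ and $i+1$. We call this a *right step*. If one vertex is skipped between the layers, the arcs lead to lines $i-1$ and $i$. We call this a *left step*. Skipped vertices have supply zero, and arcs that do not join consecutive layers have weight zero.

A line *stays* if its arc to the same line has weight $1$ and its other arc has weight $0$. It *moves* if these weights are reversed. Either way, a line carrying $n$ units contributes a factor $1/n!$. Lines stay unless stated otherwise.

We implement two instructions on $w-1$ nonnegative counters $n_1,\dots,n_{w-1}$ with sum $M$. Between instructions, counter $i$ is the flow on line $i+1$, and line $1$ is empty.

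*Weigh.* Given functions $\psi_i$ on $\{0,\dots,M\}$, this instruction multiplies the weight by $\prod_i\psi_i(n_i)$ and leaves the counters unchanged. It has stages $i=1,\dots,w-1$. At the start of stage $i$, line $i$ is empty and counter $i$ is on line $i+1$.

Supply one unit, the *token*, to line $i$. Make $M+1$ right steps, indexed by $t=0,\dots,M$. In step $t$, the arc from line $i$ to line $i+1$ has weight $c_{i,t}$. The arc from line $i$ to itself has weight $1$ for $t<M$ and weight $0$ for $t=M$. So the token crosses exactly once. If it crosses in step $t$, then line $i+1$ carries $n_i+1$ units, rather than $n_i$, in the remaining $M-t$ steps. Now withdraw one unit from line $i+1$, and move that line to line $i$ in a left step.

After the last stage, one right step moves all counters back. There are $J=(w-1)(M+2)+1$ steps in all, and the total factor is
$$\prod_i\Big((n_i!)^{-J}\sum_{t=0}^Mc_{i,t}\,(n_i+1)^{t-M}\Big).$$
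The nodes $1/(n+1)$, for $0\le n\le M$, are distinct. Solving a Vandermonde system therefore gives coefficients $c_{i,t}$ that make the $i$th factor equal to $\psi_i(n_i)$. They are rational linear functions of $\psi_i$, computable in polynomial time.

*Share$(i)$.* This instruction replaces $(n_i,n_{i+1})$ by any pair with the same sum, each with weight $1$. First move line $i+2$ onto line $i+1$ in a left step. Then make a right step in which both arcs from line $i+1$ have weight $1$. A transition from counters $(n_l)$ to $(n_l')$ then has weight $\prod_l1/(n_l!\,n_l'!)$. Cancel this with a Weigh before and after, using $\psi_l(n)=n!$.

*The program.* There are $\ell+2$ counters. The supplies of the first and last layers make them start and end at $(1,0,\dots,0,3\ell N)$. Functions $\psi_i$ that we do not specify are identically $1$. To *restrict* a counter is to weigh it with an indicator function.

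Apply Share$(\ell+1),\dots,$ Share$(2)$, and restrict counters $2,\dots,\ell+1$ to $\{3,6,\dots,3N\}$. For each $\mathbf a\in[N]^\ell$, exactly one execution reaches
$$\big(1,\ 3a_1,\dots,3a_\ell,\ 3\ell N-3\textstyle\sum_ia_i\big).\tag{3}$$
Call the first entry the *head*. For each $j=1,\dots,m$, make two sweeps.

In the right sweep, do the following for $i=1,\dots,\ell$. Apply Share$(i)$. Restrict counter $i+1$ to $\{0,1\}$, or to $\{0\}$ if $i=\ell$. Weigh counter $i$ with
$$\psi(3a)=1,\qquad\psi(3a+1)=X_{ij}(a)\qquad(a\in[N]),$$
and $\psi=0$ elsewhere. The pair $(0,3a_i)$ can only become $(3a_i,0)$. The pair $(1,3a_i)$ becomes $(3a_i,1)$ with weight $1$, or $(3a_i+1,0)$ with weight $X_{ij}(a_i)$. So the head passes to position $\ell+1$ and leaves its unit at exactly one position $i$.

In the left sweep, do the following for $i=\ell,\dots,1$. Apply Share$(i)$, restrict counter $i$ to $\{0,1\}$, and restrict counter $i+1$ to multiples of $3$. Each outcome is forced: the head collects its unit and restores (3). Together, the two sweeps multiply the weight by $\sum_iX_{ij}(a_i)$.

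Finally, apply Share$(2),\dots,$ Share$(\ell+1)$, which reaches the end state in exactly one way. The value of the network is therefore $S(X)$.

There are $O(\ell m)$ instructions, each using $O(w^2M)$ vertices. Tokens are supplied and withdrawn alternately, in different layers, so all partial sums of supplies lie in $[0,M+1]$. Leaving the counters unchanged throughout gives a flow, possibly of weight zero. ∎

### 4.4. Relays

For $\Delta>0$, define the *birth zones* $B_v=(v\Delta+\Delta/4,\ v\Delta+3\Delta/4]$.

**Lemma 2.** *Let $r(G)\ge w+1\ge 2$. There are a rational $\Delta>0$ and rational times $t_1\le t_2\le\cdots$ with the following properties. The windows $V_v=(t_{2v-1},t_{2v}]$ satisfy*
$$B_v\subset V_v\subset(v\Delta,(v+1)\Delta],\qquad V_{v+w+1}=V_v+(w+1)\Delta .$$
*For every $v$, the functions $\pi_{v,j}(x)=\Pr(x+Z\in V_{v+j})$ in $L^1(B_v)$ satisfy*
$$\pi_{v,j}\notin\operatorname{span}(\pi_{v,1},\dots,\pi_{v,j-1})\qquad\text{for }j=w\text{ and }j=w+1.\tag{4}$$
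*The same holds if $\pi_{v,j}$ is defined with $V_{v+j}\setminus B_{v+j}$ in place of $V_{v+j}$.*

*Proof. Case 1: $r=r(G)<\infty$.* Take $V_v=(v\Delta,(v+1)\Delta]$. Then $\pi_{v,j}(x)=f((v+j)\Delta-x)$, where
$$f(z)=\bar G(z)-\bar G(z+\Delta).$$
In the second version, add $\bar G(z+3\Delta/4)-\bar G(z+\Delta/4)$ to $f$.

Passing from $\bar G$ to $f$ multiplies the leading coefficient of $P_\nu$ by $-\nu\Delta+O(\Delta^2)$ in the first version, and by $-\nu\Delta/2+O(\Delta^2)$ in the second. Choose $\Delta$ so small that these multipliers are nonzero and the numbers $e^{\nu\Delta}$ are distinct.

A polynomial in the shift $z\mapsto z+\Delta$ then annihilates $f$ only if each $e^{\nu\Delta}$ is a root of multiplicity at least $1+\deg P_\nu$. A nonzero such polynomial has degree at least $r$. Hence any $r$ consecutive shifts of $f$ are linearly independent. By analyticity they are independent on every interval, which gives (4).

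*Case 2: $r(G)=\infty$.* There is a point $z_0>0$ on no neighborhood of which $\bar G$ is an exponential polynomial. Otherwise $\bar G$ would be analytic on $(0,\infty)$, and so would equal a single exponential polynomial. Choose a rational $\Delta$ with $|z_0-(w+\tfrac12)\Delta|<\Delta/8$. Fix $v$, and write $\bar G_t(x)=\bar G(t-x)$. The map $t\mapsto\bar G_t$ is continuous into $L^1(B_v)$.

*Claim.* If $|t-(v+w+1)\Delta|<\Delta/8$ and $U$ is a small open interval around $t$, then $\{\bar G_{t'}:t'\in U\}$ spans an infinite-dimensional space.

Suppose instead that the span has a finite basis $f_1,\dots,f_n$. Write $\bar G(t'-x)=\sum_ia_i(t')f_i(x)$. The $a_i$ are continuous and linearly independent on $U$, so there are test functions $\varphi_l$ on $U$ with $\int a_i\varphi_l=\delta_{il}$. As a distribution, $\bar G(t'-x)$ is annihilated by $\partial_{t'}+\partial_x$. Pairing this identity with $\varphi_l$ gives
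$$f_l'=\sum_i\Big(\int a_i\varphi_l'\Big)f_i .$$
This is a linear system with constant coefficients, so each $f_i$ is almost everywhere an exponential polynomial. The same then holds for $\bar G_t$. By right-continuity, $\bar G$ is an exponential polynomial on the interior of $t-B_v$. But $|t-z_0-(v+\tfrac12)\Delta|<\Delta/4$, so this interior contains $z_0$. This contradiction proves the claim.

Now let the endpoints vary in the ranges
$$t_{2v-1}\in(v\Delta,\ v\Delta+\Delta/8),\qquad t_{2v}\in((v+1)\Delta-\Delta/8,\ (v+1)\Delta),$$
subject to the stated periodicity. This is an open box of $2(w+1)$ parameters. Let $\mathcal F_v$ be the indexed family of functions $\bar G_t\in L^1(B_v)$, where $t$ runs over the endpoints of $V_{v+j}$ and $B_{v+j}$ for $1\le j\le w+1$.

The rank of $\mathcal F_v$ is a lower semicontinuous function of the parameters. So the sum of these ranks over one period attains its maximum on a nonempty open set. Choose a rational point in that set.

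Let $t$ be the right endpoint of $V_{v+w}$ or the left endpoint of $V_{v+w+1}$. Both satisfy the hypothesis of the claim. The parameter that determines $t$ affects no other member of $\mathcal F_v$, because $v+1,\dots,v+w+1$ are distinct modulo $w+1$.

Suppose $\bar G_t$ were in the span of the other members. By the claim, an arbitrarily small change of that parameter would take it out of this span. This would raise the rank of $\mathcal F_v$ without lowering any other rank, contrary to maximality. So $\bar G_t$ is outside the span of the other members.

In both versions, $\pi_{v,j}$ is a sum of terms $\pm\bar G_{t'}$ over the endpoints $t'$ of the set that defines it. Thus $\pi_{v,w}$ and $\pi_{v,w+1}$ each contain one of the two special functions, and no earlier $\pi_{v,j}$ contains that function. This proves (4). ∎

Integrals over intervals with rational endpoints separate the points of $L^1(B_v)$. They therefore span the dual of every finite-dimensional subspace. By (4), for $e\in\{0,1\}$ there is a signed step function $\theta_v^e$ supported in $B_v$ such that
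$$\int\theta_v^e\,\pi_{v,j}=0\quad(1\le j<w+e),\qquad\int\theta_v^e\,\pi_{v,w+e}=1.\tag{5}$$
These functions are the relays, and we choose them periodically in $v$. Each is a combination of at most $w+1$ indicators of rational intervals. Its coefficients solve a nonsingular linear system whose entries are integrals of the $\pi_{v,j}$ over those intervals.

### 4.5. From Flows to Counts

Consider a $w$-network with $w+1\le r(G)$. Survey at the times $t_1,\dots,t_{2K}$ from the first version of Lemma 2, with counts
$$y_{2v-1}=\sigma_1+\dots+\sigma_{v-1},\qquad y_{2v}=\sigma_1+\dots+\sigma_v.\tag{6}$$
The largest count is the load. For a variable $\zeta$, define the signed intensity
$$\lambda_\zeta=\sum_{v=1}^K\big(\zeta^{w}x_v^0\theta_v^0+\zeta^{w+1}x_v^1\theta_v^1\big),$$
and put $H=-\sum_vv\sigma_v$.

**Lemma 3.** *If $\mu$ is computed from $\lambda_\zeta$, then $[\zeta^H]\,F_{\mathbf y}(\mu)=W$.*

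*Proof.* The condition $\mathbf n=\mathbf y$ prescribes births minus deaths in each interval $I_i$. By (6), this difference is $\sigma_v$ in the window $V_v$ and zero outside the windows. The intensity vanishes outside the windows, so a nonzero term of (2) has no births there, and hence no deaths there.

Therefore (2) is a sum over flows with supplies $\sigma$ on the graph with *all* arcs $u\to v$, $1\le u<v\le K$. The arc weights are
$$\mu_{uv}=\int_{B_u}\lambda_\zeta\,\pi_{u,v-u}.$$
By (5), $\mu_{uv}$ has degree at most $v-u$ in $\zeta$. Its coefficient of $\zeta^{v-u}$ is $x_u^e$ if $v-u=w+e$ with $e\in\{0,1\}$, and is zero otherwise.

Every flow satisfies $\sum_{u<v}(v-u)q_{uv}=H$. So extracting $[\zeta^H]$ replaces each $\mu_{uv}$ by its coefficient of $\zeta^{v-u}$, which gives $W$. ∎

**Lemma 4.** *Let $\alpha<1$. Add $R$ replicate surveys with count zero at each $t_k$. The resulting $\Phi$ equals $\Psi((1-\alpha)^R)$, where $\Psi(\tau)$ is a polynomial of degree at most $T|\mathbf y|$ that does not depend on $R$. Moreover, $[\tau^{|\mathbf y|}]\Psi=\alpha^{|\mathbf y|}F_{\mathbf y}(\mu)$.*

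*Proof.* The replicates multiply the term $(i,j)$ in the exponent of (1) by $\tau^{j-i}$, where $\tau=(1-\alpha)^R$. As a polynomial in $\mathbf s$, that term has no constant part. It has degree $j-i$, and its top-degree part is $\mu(i,j)\prod_{i<k\le j}\alpha s_k$.

A product of such terms that contributes to $\mathbf s^{\mathbf y}$ has at most $|\mathbf y|$ factors. Its exponent of $\tau$ is at least $|\mathbf y|$, with equality exactly when every factor contributes its top-degree part. Those contributions sum to $\alpha^{|\mathbf y|}F_{\mathbf y}(\mu)$. ∎

We now combine the lemmas. Let $\Psi(\zeta,\eta,\tau)$ be the polynomial of Lemma 4 for the counts (6) and the intensity
$$\lambda=1-\eta+\eta\lambda_\zeta\quad\text{on }[0,t_T].\tag{7}$$
If $\alpha=1$, use $F_{\mathbf y}(\mu)$ and omit $\tau$ throughout. The degrees in $\zeta,\eta,\tau$ are at most $(w+1)|\mathbf y|$, $|\mathbf y|$ and $T|\mathbf y|$. Lemmas 3 and 4 give
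$$W=\alpha^{-|\mathbf y|}\,[\zeta^H\tau^{|\mathbf y|}]\,\Psi(\zeta,1,\tau).$$
Fix any $\delta>0$. By Lagrange interpolation, $W$ is a linear combination of the values of $\Psi$ on the grid
$$\zeta\in\{0,\dots,(w+1)|\mathbf y|\},\quad\eta\in\{0,\delta,\dots,|\mathbf y|\delta\},\quad\tau\in\{(1-\alpha)^R:0\le R\le T|\mathbf y|\}.\tag{8}$$
Each of these values is a likelihood polynomial evaluated at the intensity (7).

*Proof of Theorem 2.* For an $n\times n$ matrix $U$, take $\ell=m=N=n$ and $X_{ij}(a)=U_{ij}\mathbf 1[a=j]$. A term of $S(X)$ vanishes unless $i\mapsto a_i$ is onto. In that case it equals $\prod_iU_{i,a_i}$. Hence $S(X)=\operatorname{per}U$.

Lemma 2 applies with $w=n+3$, since $r(G)=\infty$. Use the network of Lemma 1. The grid (8) and all its instances have size polynomial in $n$, and the heights of (7) are affine in $U$. ∎

*Proof of Theorem 3(a).* Split the variables of the formula into $\ell$ blocks of size at most $\lceil n/\ell\rceil$. Index the assignments to each block by $[N]$, where $N=2^{\lceil n/\ell\rceil}$, allowing repetitions. Put $X_{ij}(a)=1$ if assignment $a$ of block $i$ satisfies clause $j$, and $X_{ij}(a)=0$ otherwise. Then $S(X)$ is a nonnegative integer, and it is positive exactly when the formula is satisfiable. It suffices to compute it within $1/3$.

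Use the network of Lemma 1. Its parameter $w=\ell+3$ is fixed, and $w+1\le r(G)$. One period of the schedule, together with the rational intervals of its relays, is a finite object that we build into the reduction. Below, "poly" means a polynomial in $mN$ of absolute degree, whose coefficients may depend on $G,\alpha,\varepsilon,\ell$.

*Computing the relays.* Let $\Gamma(t)=\int_0^t\bar G$. With $\lambda=1$ and one survey at time $t$, we have $p(0)=e^{-\alpha\Gamma(t)}$. So the assumed algorithm computes $\Gamma$ at rational points. The entries of the linear systems defining the relays are signed sums of such values. These systems are finitely many, fixed and nonsingular. We therefore obtain the relay heights to $b$ bits in time $O(b^{c_0d})$.

*Making the queries.* The network weights have poly bits, so $|\lambda_\zeta|\le2^{\rm poly}$ on the grid (8). Choose $\delta=2^{-\rm poly}$ so that every intensity (7) on the grid is within $\min(\varepsilon,1)/2$ of $1$. The interpolation coefficients are rationals with poly bits. It thus suffices to find each grid value within $2^{-\rm poly}$.

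Each grid value is a ratio $p(\mathbf y)/p(\mathbf 0)$, and $p(\mathbf 0)\ge e^{-2t_T}\ge2^{-\rm poly}$. Changing the intensity by $\beta$ in $L^1$ changes any probability by at most $\beta$, by coupling the Poisson processes. We may therefore round the heights to poly bits and obtain both probabilities from the assumed algorithm.

There are poly queries, each with $L\le\rm poly$ and $Y\le3\ell N+3$. The total time is $O(N^\kappa(mN)^{c_0d})$, as claimed. The last two assertions of the theorem follow by letting $\ell\to\infty$ and by taking $\ell=r(G)-4$, respectively. ∎

Part (b) is proved in the supplementary material. It uses extra surveys with count zero to imitate a varying intensity.

Simultaneous surveys are not essential in Theorem 3. Birth and death intensities in the queries are at most $2$, so moving the surveys apart by $2^{-\rm poly}$ changes each likelihood negligibly.

## 5. Consequences

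**Common lifespan laws.** An exponential polynomial is an entire function of exponential type, and one that tends to zero does so exponentially fast. It follows that $r(G)=\infty$ for:

- gamma laws with non-integer shape;
- Weibull laws with shape other than $1$;
- lognormal and Gompertz laws;
- all laws with bounded support, including uniform and deterministic lifespans.

Under ETH, none of these has a polynomial-time likelihood algorithm.

A gamma law of integer shape $r$ has degree $r$. For exact counts and a rational rate, Theorem 1 gives time $O(Y^{r+1}L^{c_0})$. Under SETH, any algorithm with the same power of $L$ needs $Y^{r-O(1)}$. In this sense, the classical method of stages has the best possible exponent up to an additive constant.

**Posterior inference.** The sampler of Winner et al. (2015) estimates quantities such as $\mathbb E[q(i,j)\mid\mathbf y]$. These are also hard to compute exactly.

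**Corollary 1.** *Let $\alpha=1$ and $r(G)=\infty$, and suppose $\Gamma$ is polynomial-time computable. Under ETH, no polynomial-time algorithm computes the posterior means $\mathbb E[q(i,j)\mid\mathbf y]$ within $2^{-b}$ on all instances with $p(\mathbf y)>0$.*

*Proof.* Let $\mathbf y'$ be obtained from $\mathbf y$ by subtracting $1$ in positions $i+1,\dots,j$. By (2),
$$\mathbb E[q(i,j)\mid\mathbf y]\;p(\mathbf y)=\mu(i,j)\,p(\mathbf y').$$
If $\mathbf y\ne\mathbf 0$, some cell with $i<j$ has posterior mean at least $T^{-2}$. Choose the cell with the largest estimated mean. Then $p(\mathbf y')>0$, and we can repeat with $\mathbf y'$.

After at most $|\mathbf y|$ rounds, $p(\mathbf y)$ is expressed as $p(\mathbf 0)$ times a product of ratios $\mu(i,j)/\mathbb E[q(i,j)\mid\cdot]$. Their denominators are at least $T^{-2}/2$. Both $\mu$ and $p(\mathbf 0)$ are computable from $\Gamma$. This gives a polynomial-time likelihood algorithm whenever $p(\mathbf y)>0$.

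That suffices for the proof of Theorem 3(a). There the intensity is positive, the functions $\pi_{v,w}$ and $\pi_{v,w+1}$ are nonzero, and the network has a flow. So every query has positive likelihood. ∎

**Fixed population size.** Winner et al. also study a model with exactly $N_0$ individuals, whose birth density is $\lambda/\Lambda$ with $\Lambda=\int\lambda$. Conditioning the Poisson model on its number of births gives
$$\sum_{N_0\ge0}p(\mathbf y\mid N_0)\frac{(u\Lambda)^{N_0}}{N_0!}=e^{u\Lambda\,p(\mathbf 0\mid1)}\,\Phi(u\lambda).$$
Comparing coefficients of $u$ computes each likelihood from the other with polynomial overhead. The dichotomy therefore also holds in that model, with $N_0$ given in unary.

## 6. Conclusion

Under ETH, and apart from the computability of their parameters, the matrix-exponential laws are exactly the lifespan laws for which the likelihood of queue counts can be computed in polynomial time. Under SETH their degree also fixes the exponent, up to an additive constant in the case of exact counts. For every other law, a polynomial-time method must give up high precision or restrict the instances.

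Three questions remain open. We have not treated exact counts together with an exactly constant arrival rate. Our hard survey schedules depend on $G$, so the classification may differ on a prescribed grid of survey times. Finally, our results do not address counts drawn at random from the model.

---

## Supplementary Material

### 1. Proof of Theorem 3(b)

We first show that a signed step function can be replaced by one that takes only two values.

**Lemma 5.** *Let $\mathbf f=(f_1,\dots,f_n)$ be functions of bounded variation on an interval $B$ with rational endpoints, linearly independent in $L^1(B)$. For every $\mathbf z$ in some neighborhood of $\mathbf 0$, there is a step function $\theta:B\to\{-1,1\}$ with $\int_B\theta\mathbf f=\mathbf z$. The number of jumps is bounded independently of $\mathbf z$. Rational jump points achieving error $2^{-b}$ can be found in polynomial time, using $O(b)$ evaluations of integrals of $\mathbf f$ over rational intervals.*

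*Proof.* The right limits $\mathbf f(x+)$ at rational interior points span $\mathbb R^n$. Otherwise some nontrivial combination of the $f_i$ would have all its right limits zero, and so would vanish almost everywhere. Choose rational points $x_1,\dots,x_n$ whose right limits form a basis.

After a rational change of coordinates, there are disjoint intervals $J_i=(x_i,x_i+2\gamma]\subset B$, with $\gamma$ rational, on which $\|\mathbf f-\mathbf e_i\|_1\le1/(4n)$. Here $\mathbf e_i$ is the $i$th unit vector. On the rest of $B$, let $\theta$ alternate on a fixed rational grid. Take the grid so fine that this part of the integral has norm at most $\gamma/4$.

For $\|\chi\|_1\le\gamma$, set $\theta=1$ on $J_i$ up to $x_i+\gamma+\chi_i$, and $\theta=-1$ on the rest of $J_i$. Then
$$\int_B\theta\mathbf f=2\chi+E(\chi),$$
where $\|E(\chi)\|_1\le3\gamma/4$ and $E$ is $\tfrac12$-Lipschitz in $\|\cdot\|_1$.

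For $\|\mathbf z\|_1\le\gamma$, the map $\chi\mapsto(\mathbf z-E(\chi))/2$ sends the ball of radius $\gamma$ into the ball of radius $7\gamma/8$, and it contracts by a factor $1/4$. Its fixed point gives the required $\theta$. Iterating with rounding converges geometrically. ∎

*Proof of Theorem 3(b).* Use the same network and the same meaning of "poly" as in part (a). Take the schedule and relays from the second version of Lemma 2, so that
$$\pi_{v,j}(x)=\Pr(x+Z\in V_{v+j}\setminus B_{v+j}).$$
The counts are given by (6). The calls that computed $\Gamma$ in part (a) had constant intensity, so they are still available. Let $\mathcal B=\bigcup_{v\le K}B_v$, and let $x_{\max}\le2^{\rm poly}$ be a positive integer bounding the absolute values of the network weights.

The polynomial $F_{\mathbf y}$ has at most $T^2$ variables, degree at most $|\mathbf y|$, and coefficients in $[0,1]$. So its Lipschitz constant on a box of radius $2^{\rm poly}$ is $2^{\rm poly}$. We use this twice.

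*Step 1: a two-valued intensity.* Fix an integer $\zeta=2^{\rm poly}$, to be specified shortly. Put $h=C\zeta^{w+1}x_{\max}$, where $C$ is a large integer depending only on the relays.

For each $v$, apply Lemma 5 to a basis chosen from $\pi_{v,1},\dots,\pi_{v,w+1}$. Take as target the integrals of that basis against $\lambda_\zeta/h$. By periodicity only finitely many bases occur, so a single $C$ makes all targets small enough. We obtain $\theta:\mathcal B\to\{-1,1\}$, with $O(K)$ rational jump points, such that
$$\Big|\,h\int_{B_v}\theta\,\pi_{v,j}-\int_{B_v}\lambda_\zeta\,\pi_{v,j}\Big|\le1\qquad(1\le j\le w+1).$$

Let $\mu^*$ be the matrix of means for the signed intensity $h\theta$ when deaths inside $\mathcal B$ are discarded:
$$\mu^*(i,j)=h\int_{I_i\cap\mathcal B}\theta(x)\Pr(x+Z\in I_j\setminus\mathcal B)\,dx .$$
As in Lemma 3, $F_{\mathbf y}(\mu^*)$ is a sum over flows, now with arc weights $\mu^*_{uv}=h\int_{B_u}\theta\,\pi_{u,v-u}$.

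The ratio $\mu^*_{uv}/\zeta^{v-u}$ is within $O(x_{\max}/\zeta)$ of the network weight of $u\to v$, which we read as zero if there is no such arc. For $v-u\le w+1$ this follows from (5). For $v-u>w+1$ it follows from $|\mu^*_{uv}|\le h\Delta$.

Dividing each arc weight by $\zeta^{v-u}$ divides the flow sum by $\zeta^H$. So a sufficiently large $\zeta=2^{\rm poly}$ gives
$$|\zeta^{-H}F_{\mathbf y}(\mu^*)-W|\le1/10 .$$

*Step 2: imitation by zero counts.* For $0<\eta<1$, define a left-continuous step function $\omega$ by $\omega=\eta\theta$ on $\mathcal B$ and $\omega=1$ elsewhere. At each jump $t$, the ratio $\omega(t+)/\omega(t)$ is $-1$, $\pm\eta$ or $\pm1/\eta$. It is therefore the value of a monomial
$$\rho_1^{e_1}\rho_2^{e_2}\rho_3^{e_3},\qquad e_i\in\{0,1\},$$
at $(\rho_1,\rho_2,\rho_3)=(-1,\eta,1/\eta)$.

Take a constant arrival rate $\lambda$ and integers $R,R_1,R_2,R_3\ge0$. Add $R$ zero-count replicates at each original survey, as in Lemma 4. At each jump of $\omega$, add $e_1R_1+e_2R_2+e_3R_3$ surveys with count zero.

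Put $\rho_i=(1-\alpha)^{R_i}$. An individual present at a jump escapes the surveys there with probability equal to the monomial of that jump. So these surveys modify $\mu(i,j)$ in (1) by weighting each individual with the product of the monomials of the jumps during its life. The resulting $\Phi$ is the value of one polynomial in the five variables $\lambda,\rho_1,\rho_2,\rho_3,\tau$, and this polynomial has degree poly.

Query the algorithm on a product grid, with rational $\lambda\in[1,2]$ and with $R,R_1,R_2,R_3\le\rm poly$. As in part (a), $p(\mathbf 0)\ge e^{-2t_T}$, so we can interpolate the polynomial to any precision $2^{-\rm poly}$. Extract the coefficient of $\tau^{|\mathbf y|}$, divide by $\alpha^{|\mathbf y|}$, and evaluate at
$$(\lambda,\rho_1,\rho_2,\rho_3)=(\eta h,\,-1,\,\eta,\,1/\eta).$$
The product of monomials over the jumps in $[x,x+Z)$ telescopes to $\omega(x+Z)/\omega(x)$. By Lemma 4, we have thus computed $F_{\mathbf y}(\mu^\eta)$, where
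$$\mu^\eta(i,j)=\int_{I_i\cap[0,t_T]}\mathbb E\Big[\eta h\,\frac{\omega(x+Z)}{\omega(x)}\,\mathbf 1[x+Z\in I_j]\Big]dx .$$

The weight $\eta h\,\omega(x+Z)/\omega(x)$ equals $h\theta(x)$ when $x\in\mathcal B$ and $x+Z\notin\mathcal B$. In every other case its absolute value is at most $\eta h$. Hence $|\mu^\eta(i,j)-\mu^*(i,j)|\le\eta h\,t_T$. A sufficiently small $\eta=2^{-\rm poly}$ gives
$$|F_{\mathbf y}(\mu^\eta)-F_{\mathbf y}(\mu^*)|\le1/10 .$$

Together, the two steps determine $W=S(X)$ within $1/3$. They use poly queries, each with constant intensity, length poly, and $Y\le3\ell N+3$. The running time is as in part (a). ∎
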